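# Multi-Slot Bandit Mechanisms Beat $T^{2/3}$ Regret When Every Advertiser Has a Slot

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine sells $m$ slots to $k$ advertisers over $T$ rounds while learning their click probabilities. When these probabilities are separable and the slot factors are known, deterministic truthful mechanisms with regret $O(T^{2/3})$ are available. The exponent is usually blamed on the cost of exploration. We ask what happens when $k=m$. Every ad can then be observed in every round, so exploration is free. We use the notion of truthfulness of Das Sarma, Gujar and Narahari, in which advertisers value impressions by a pre-estimate of the click probabilities, and we require it for every click realization. We prove the following.

1. For every $k=m\ge2$, a deterministic truthful mechanism that sometimes leaves slots empty has regret $O(T^{5/8}\log^{3/2}T)$. It pays no subsidies.
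2. Every deterministic truthful mechanism has regret $\Omega(T^{3/5}/\log T)$, although $O(\sqrt T)$ is attainable without incentives.
3. The optimal exponent is $2/3$ if $k>m$, if the allocation rule must be weakly separated, or if $k=m=2$ and both slots must always be filled.

## 1 Introduction

A search engine that wants to rank ads well needs two kinds of information. It must ask the advertisers what a click is worth to them, and it must estimate their *click-through rates* (CTRs) from the users' behaviour. A *multi-armed bandit (MAB) mechanism* does both. Its *regret* is the welfare it loses compared with a search engine that knows the CTRs.

Truthfulness makes learning expensive, and there is a standard explanation for this. The price of a slot depends on the CTR of an ad that lost it. The mechanism must therefore display losing ads in order to compute prices.

This explanation does not apply when there are as many slots as advertisers. If each CTR is an unknown advertiser factor times a known slot factor, every ranking gives information about every unknown. All prices can then be estimated from the impressions that the search engine wanted to show anyway. Does truthfulness still cost anything, and does it still cost $T^{2/3}$?

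### 1.1 Related Work

For one slot, Babaioff, Sharma and Slivkins [3] characterized deterministic truthful mechanisms and proved regret lower bounds of order $T^{2/3}$. Devanur and Kakade [6] obtained the same exponent for revenue.

Das Sarma, Gujar and Narahari [5] studied several slots. They argue that regret is linear when utility is computed from realized clicks, and they introduce the notion of truthfulness used here. For this notion they give a characterization by *weak pointwise monotonicity* and *weak separation*. For separable CTRs they observe regret of order $T^{2/3}$ in simulations. They infer a matching lower bound from the single-slot case, an inference that does not cover $k=m$. They also propose letting the auctioneer vary the number of ads shown. Gatti, Lazaric, Rocco and Trovò [7] proved $\tilde O(T^{2/3})$ bounds for known slot factors.

Smaller regret has been obtained by changing the requirements. Babaioff, Kleinberg and Slivkins [2] achieve $\tilde O(\sqrt T)$ for one slot with a randomized mechanism that pays rebates and is truthful on average over its coins. Hu and Simchi-Levi [8] extend this rate to adversarial clicks, and Wilkens and Sivan [11] study related random payments for several slots. Padmanabhan et al. [10] obtain logarithmic regret by ignoring losses below a fixed resolution. We know of no earlier deterministic, exactly truthful mechanism for the present setting with an exponent below $2/3$.

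### 1.2 Our Contributions

Our question is: *what regret must a deterministic truthful mechanism incur when learning is free?* We show that the exponent lies strictly between $1/2$ and $2/3$. Section 3.1 gives the mechanism, Section 3.2 gives the lower bound, and Section 3.3 identifies three settings in which $2/3$ is optimal. Table 1 collects the results.

| Agents and slots | Allocation rule | Lower bound | Upper bound |
|---|---|---|---|
| $k=m\ge2$ | Unrestricted | $T^{3/5}$ | $T^{5/8}$ |
| $k=m\ge2$ | Weakly separated | $T^{2/3}$ | $T^{2/3}$ |
| $k=m=2$ | Fills both slots | $T^{2/3}$ | $T^{2/3}$ |
| $k>m$ | Unrestricted | $T^{2/3}$ | $T^{2/3}$ |

*Table 1: Regret of deterministic truthful mechanisms, up to logarithmic factors.*

When $k=m$, different bids lead the mechanism to observe different clicks. Its estimates are accurate at every bid, but they disagree slightly, and truthful payments must be exactly consistent across bids. Our mechanism moves this disagreement onto a small set of rival bids. At those bids it runs an *audit*, in which it observes the clicks that other bids would have revealed.

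Our lower bound combines two instances into one click distribution that imitates each of them at the relevant bids. The resulting prices violate a feasibility inequality in the spirit of Border [4]. The focus on whether payments can be computed comes from [3, 6]. The last row of Table 1 adapts the argument of [6] and is included for comparison. Section 4 concludes.

## 2 System Set up and Notation

There are $k\ge m\ge2$ agents. Agent $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ at the start. In each of $T$ rounds, each agent receives at most one slot and each slot shows at most one ad. Slots may be left empty. Payments are made after round $T$. All mechanisms are deterministic and measurable.

The CTR of agent $i$ in slot $j$ is $\mu_{ij}=\alpha_i\beta_j$. The slot factors $1\ge\beta_1>\dots>\beta_m>0$ are known. The qualities $\alpha_i\in[1/2,1]$ are unknown.

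Agents evaluate impressions by a public *pre-estimate* $1\ge w_{i1}>\dots>w_{im}>0$, as in [5, Section 3.3]. We take the $w_{ij}$ to be rational, as empirical frequencies are. The separable setting of [5, Section 3.4] uses weights $\alpha_i'\beta_j$ with $\alpha_i'$ independent of the bid. After rescaling utilities, this is the case $w_{ij}=\beta_j$.

Throughout, $T$ is sufficiently large. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $k,m,\beta,w$.

| Symbol | Meaning |
|---|---|
| $A_{ij}(t)$ | 1 if agent $i$ is shown in slot $j$ in round $t$, else 0 |
| $W_i(b,\rho)$ | Total weight $\sum_{t,j}w_{ij}A_{ij}(t)$ received by agent $i$ |
| $P_i(b,\rho)$ | Payment of agent $i$ |
| $L$ | $\ln T$ |
| $x^+$ | $\max\{x,0\}$ |

*Table 2: Notation.*

### 2.1 Important Notions and Definitions

**Definition 2.1 (Realization and Transcript).** A *realization* $\rho$ specifies, for all $i,j,t$, a bit $\rho_{ij}(t)$ saying whether ad $i$ would be clicked in slot $j$ in round $t$. The *transcript* at $b$ consists of $b$ and the bits of the pairs displayed. Allocations depend only on the transcript so far, and payments only on the final transcript.

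**Definition 2.2 (Truthful).** A mechanism is *truthful* if, for every $i,v_i,b_{-i}$ and every $\rho$, the bid $b_i=v_i$ maximizes $v_iW_i-P_i$. We include the usual normalization that $P_i=0$ when $b_i=0$.

**Definition 2.3 (Regret).** Let the bits be independent with means $\mu_{ij}$, and let $\mathrm{OPT}$ be the largest expected welfare of one round. The *regret* is
$$R=\sup_{v,\alpha}\Big(T\cdot\mathrm{OPT}-\mathbb E\sum_{t,i,j}v_i\mu_{ij}A_{ij}(t)\Big),\qquad\text{with } b=v.$$

**Definition 2.4 (Weakly Separated).** A displayed bit *influences* agent $i$ if flipping it changes her allocation in some later round. A rule is *weakly separated* if every bit that influences an agent is still displayed when she raises her bid. The condition of the same name in [5] implies this one.

Two benchmarks are immediate. First, when $k=m$, ranking by current estimates loses $O(t^{-1/2})$ in round $t$. Regret $O(\sqrt T)$ is therefore attainable without incentives. Second, for any $k\ge m$, one can rotate the ads for $T^{2/3}$ rounds and then rank by bid times estimated quality. This rule is weakly separated, fills all slots, has regret $O(T^{2/3})$, and is truthful by Claim 3.1 below.

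## 3 Regret of Truthful MAB Mechanisms

We begin with two elementary claims.

**Claim 3.1.** *An allocation rule admits truthful payments iff, for all $i,b_{-i},\rho$:*

* **(M)** *$W_i$ is non-decreasing in $b_i$;*
* **(C)** *$\int_0^{b_i}W_i(x,b_{-i},\rho)\,dx$ is determined by the transcript at $b$.*

*The payments then satisfy $0\le P_i\le b_iW_i$.*

**Proof:** Fix $\rho$. By the theorem of Myerson [9] and Archer and Tardos [1], truthfulness is equivalent to (M) together with
$$P_i=b_iW_i-\int_0^{b_i}W_i\,dx.$$
The transcript determines $W_i$, so it determines $P_i$ exactly when (C) holds. The bounds follow from (M). $\square$

**Claim 3.2.** *For every bounded non-decreasing $F:[0,1)\to[0,\infty)$ there is a non-decreasing integer-valued $Q$ with $\lfloor F\rfloor\le Q\le\lceil F\rceil$ and $\int Q=\int F$.*

**Proof:** For integers $\nu\ge1$ put $F_\nu=\min\{1,(F-\nu+1)^+\}$. Consider the indicator of $\{y:F_\nu(y)>0,\ y\ge1-\int F_\nu\}$. It is non-decreasing and has integral $\int F_\nu$. It agrees with $F_\nu$ wherever $F_\nu\in\{0,1\}$. Let $Q$ be the sum of these indicators. $\square$

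### 3.1 When Every Agent Has a Slot

The main tool changes one agent's integral in (C) without changing anyone else's.

Consider a group of $p\ge2$ agents who share the slots $u,u+1,\dots,z$. Member $l$ has a *position* $y_l\in[0,1)$ and a fixed shift $e_l\in[0,\tau]$, where $\tau<1/2$. Her *corrected position* is $\tilde y_l=(y_l-e_l)^+$. The *plain order* ranks the members by decreasing corrected position. Let $K_l$ be the integral over $y_l\in[0,1)$ of the weight of her slot in the plain order, with the other positions fixed.

**Definition 3.1 (Spread).** The *spread for member $i$ with gain $g\ge0$* is the following random ranking.

Start from the plain order, breaking ties first in favour of $i$ and then by index. Let $\ell$ be the last member other than $i$. Let $h$ be the minimum of $1-\tau$ and the corrected positions of all members other than $i,\ell$. Draw $r=\min\{h,\sqrt{2gh/U}\}$, with $U$ uniform on $(0,1]$.

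If $0<\tilde y_\ell\le r$ and $\tilde y_i<r$, then $i$ and $\ell$ hold the last two slots. In that case put $i$ ahead with probability $\tilde y_i/r$, and put $\ell$ ahead otherwise. In all other cases keep the plain order.

The randomness only describes a fractional assignment, which we will schedule deterministically.

**Proposition 3.1.** *The spread for $i$ has the following properties.*

* *(a) Each member's expected weight is non-decreasing in her own position.*
* *(b) Fix a member $l$ and suppose that all other positions lie in $(\tau,1-\tau)$. If $l\ne i$, the integral of her expected weight over $y_l$ is $K_l$. If $l=i$ and $\tilde y_\ell^{\,2}\ge2g$, it is $K_i+(w_{i,z-1}-w_{iz})g$.*
* *(c) Compared with the plain order, the expected loss in $\sum_l\tilde y_l\,\beta_{\mathrm{slot}(l)}$ is at most $\min\{\sqrt{2g},\,2g/\tilde y_\ell\}$, and it is zero if $\tilde y_\ell=0$.*

**Proof:** (a) The quantities $\ell$ and $h$, and the law of $r$, do not depend on $y_i$. Fix $r$. If $0<\tilde y_\ell\le r$, the probability that $i$ is ahead of $\ell$ rises to 1 as $\tilde y_i$ rises to $r$. From then on the plain order applies, and it has $i$ ahead of $\ell$. If $\tilde y_\ell\notin(0,r]$, the plain order applies throughout.

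A member $l\ne i$ plays the role of $\ell$ on an initial interval of her positions. On this interval the law of $r$ is fixed. If $r\le\tilde y_i$, the order is plain. If $r>\tilde y_i$, she is last when $\tilde y_l=0$. She is ahead of $i$ with probability $1-\tilde y_i/r$ when $0<\tilde y_l\le r$, and she is ahead of $i$ beyond $r$. Past the initial interval she has her plain slot. That slot is no worse than slot $z-1$, and no worse than her earlier plain slots.

(b) Let $l\ne i$ and $r>\tilde y_i$. The order changes only for $\tilde y_l\in(0,r]$. Since $r\le1-\tau$, this corresponds to an interval of $y_l$ of length $r$. Her probability of being ahead of $i$ integrates there to $r-\tilde y_i$, as it does in the plain order.

For $l=i$, write $y=\tilde y_\ell$, so that $0<y\le h$. Given $r\ge y$, the integral of her probability of being ahead of $\ell$ changes by $r/2-(r-y)=y-r/2$. Since $y^2\ge2gh$, we have $\Pr(r\ge t)=2gh/t^2$ for $y\le t\le h$. The expected change is therefore
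$$y\cdot\frac{2gh}{y^2}-\frac12\Big(\frac{2gh}{y}+\int_y^h\frac{2gh}{t^2}\,dt\Big)=g.$$

(c) Put $M=\max\{\tilde y_i,\tilde y_\ell\}$. A swap loses at most $M$. It requires $r\ge M$, which has probability at most $\min\{1,2g/M^2\}$. $\square$

**Theorem 3.1.** *For every $k=m\ge2$ there is a deterministic truthful mechanism with regret $O(T^{5/8}L^{3/2})$.*

**Proof:** Steps 1, 2 and 3 describe the three phases of the allocation rule and verify (M). Step 4 verifies (C), and Step 5 bounds the regret.

Fix a positive integer $q$ such that every $qw_{ij}/w_{ij'}$ is an integer. Let $\Delta=\min_{i,\,j<m}(w_{ij}-w_{i,j+1})$. Put $\sigma(s)=C_0\sqrt{L/s}$, where the constant $C_0$ is large enough for the applications of Hoeffding's inequality below. Set
$$n=q\lceil T^{3/4}\rceil,\qquad d=\frac1{\lceil T^{1/8}\rceil},\qquad \eta=\sigma(\lceil\sqrt T\rceil),\qquad \tau=\frac{3\eta}{d}=O(T^{-1/8}\sqrt L).$$

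**Step 1: Coarse estimates and groups.** Show agent $i$ in slot $i$ for $2\lceil\sqrt T\rceil$ rounds. From the first half, estimate $\alpha_i$, clip the estimate to $[1/2,1]$, and add $\eta/4$. Call the result $a_i$. With probability at least $1-T^{-3}$, the relative error
$$\varepsilon_i=1-\alpha_i/a_i$$
lies in $[0,\eta]$.

Let $\xi$ be the number of clicks on agent 2 in the second half, reduced modulo $1/d$. Define the integer *cell* $c_i$ and the position $y_i\in[0,1)$ of agent $i$ by
$$b_ia_i/d+\xi d=c_i+y_i .$$
Then $0\le c_i\le3/d$. Agents in the same cell form a *group*. The groups receive consecutive ranges of slots, with higher cells first. We will use the following fact.

> $(*)$ If an agent moves to a higher cell, every slot in her new range is at least as good as every slot in her old range.

**Step 2: Sampling and audits.** Let $C_1=1+4/\Delta$. We define an *audit length* $s(y)$ for each position. If $y\notin(C_1\tau,1-C_1\tau)$, put $s(y)=n$. Otherwise let $s(y)$ be the least positive multiple $s$ of $q$ satisfying
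$$72k\,\sigma(s)\le\Delta\,d\,y^2,\tag{1}$$
or $n$ if that is smaller. Let $s^*$ be the largest $s(y_l)$ among agents outside the top group, with $s^*=0$ if there are none.

This phase has a block of $n$ rounds for each agent-slot pair $(i,j)$. A compensation block of $C_3n$ rounds follows, where $C_3$ is a large integer constant. Each block has a *nominal* ranking, determined by the ordered groups, in which every group occupies its own range. In block $(i,j)$ this ranking puts $i$ in slot $j$ whenever $j$ is in her range. We follow the nominal rankings with three modifications.

* In the first $s^*$ rounds of block $(i,j)$, show only agent $i$, in slot $j$. This is the audit.
* If $s^*>0$, let $l^*$ be an agent outside the top group with $s(y_{l^*})=s^*$. Show her alone in slot 1 for $C_2s^*$ compensation rounds, where $C_2=\lceil k^2/\Delta\rceil$.
* Remove each agent $i$ from further compensation rounds until her weight for the phase is exactly
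$$V_i-(k^2+C_2)\,w_{i1}\max_{l\ne i}s(y_l),\tag{2}$$
where $V_i$ is her nominal weight.

The third modification is feasible. Agent $l^*$ loses at most $k^2s^*$ in the first modification. She gains at least $\Delta C_2s^*$ in the second, because her nominal slot is not slot 1. Every other agent $i$ loses at most $(k^2+C_2)w_{i1}s^*$, and for her the maximum in (2) is at least $s^*$. So each agent has a non-negative excess over (2), of size $O(\max_l s(y_l))$. By the choice of $q$, this excess is an integer multiple of the weight of her compensation slot. A large $C_3$ leaves enough rounds to remove it.

The quantity $V_i$ is constant within a cell and is non-decreasing in $b_i$ by $(*)$. Hence (2) satisfies (M). It depends only on the bids and Step 1, so it also satisfies (C).

Call the $n$ bits $\rho_{ij}(t)$ of block $(i,j)$ the *$(i,j)$-sample*. It is defined whether or not it is observed. The transcript contains the first $s^*$ bits of every sample. It contains the whole $(i,j)$-sample whenever $j$ is in the range of $i$.

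From each sample we build nested intervals, starting with $I_{ij}(0)=[0,\eta]$. Let $\bar\rho_s$ be the mean of its first $s$ bits. To obtain $I_{ij}(s)$, intersect $I_{ij}(s-1)$ with the closed interval of length $\sigma(s)$ centred at $1-\bar\rho_s/(\beta_ja_i)$. If the intersection is empty, keep only the left endpoint of $I_{ij}(s-1)$. Let $\hat\varepsilon_{ij}$ be the left endpoint of $I_{ij}(n)$.

**Step 3: The main allocation.** For an agent $i$ and a cell $c$, let $u(c)$ and $z(c)$ be the first and last slots of the range she would have in that cell, given $b_{-i}$. Then $z(c+1)=u(c)$. Put
$$\Lambda_i(c)=\sum_{c'=0}^{c}c'\,\big(w_{i,u(c')}-w_{i,z(c')}\big).$$
The differences telescope, so $0\le\Lambda_i(c)\le3/d$. In particular, $\Lambda_i(c)\hat\varepsilon_{ij}\le\tau$.

An agent alone in her cell is assigned her only slot. Now consider a group of size $p\ge2$ in cell $c$, with range $u,\dots,z$. Use the shifts $e_i=c\,\hat\varepsilon_{iz}\in[0,\tau]$, and set
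$$G_i=\Lambda_i(c)\big(\hat\varepsilon_{iz}-\hat\varepsilon_{iu}+\sigma(n)\big),\qquad g_i=\frac{p\,G_i^+}{w_{i,z-1}-w_{iz}}.$$
These numbers do not depend on the positions. The group's fractional assignment is the average, over its members $i$, of the spread for $i$ with gain $g_i$. Let $\omega_i\in[w_{iz},w_{iu}]$ be the resulting weight of agent $i$. By Proposition 3.1(a), it is non-decreasing in $y_i$.

We next choose a target $H_i(c)$ for the integral of her weight over $y_i\in[0,1)$. Let $s$ be the largest $s(y_l)$ among the *other* members of her group.

*Case 1: $c=0$, or she is alone, or $s=n$.* Put $H_i(c)=\int\omega_i$.

In the remaining cases the other positions lie in $(C_1\tau,1-C_1\tau)$. In the plain order she passes member $l$ at $y_i=\tilde y_l+c\,\hat\varepsilon_{iz}\in(0,1)$. Therefore
$$K_i=K_i^0-c\,(w_{iu}-w_{iz})\,\hat\varepsilon_{iz},\qquad K_i\ge w_{iz}+\Delta(C_1-1)\tau=w_{iz}+4\tau,\tag{3}$$
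where $K_i^0$ depends on the samples only through the $\hat\varepsilon_{lz}$ of the other members.

*Case 2: Case 1 fails and $I_{iz}(s)\cap I_{iu}(s)\ne\emptyset$.* Put $H_i(c)=K_i+G_i$.

Here $|\hat\varepsilon_{iz}-\hat\varepsilon_{iu}|\le2\sigma(s)$, so $G_i\le9\sigma(s)/d$. By (1), every other member satisfies $2g_i\le y_l^2/4\le\tilde y_l^{\,2}$. Proposition 3.1(b) gives $\int\omega_i=K_i+G_i^+$. We also have $G_i\ge-\tau$.

*Case 3: Otherwise.* Put
$$H_i(c)=w_{iz}+\tau+\Lambda_i(c-1)\hat\varepsilon_{iz}-\Lambda_i(c)\hat\varepsilon_{iu}\ \in[w_{iz},\,w_{iz}+2\tau].$$
At least half of the spreads belong to other members. Proposition 3.1(b) and (3) therefore give $\int\omega_i\ge w_{iz}+2\tau$.

In every case $w_{iz}\le H_i(c)\le\int\omega_i$. We can thus choose $\gamma\in[0,1]$, independent of $y_i$, so that
$$\omega_i'=w_{iz}+\gamma(\omega_i-w_{iz})$$
has integral $H_i(c)$. We take $\gamma=1$ if $H_i(c)=\int\omega_i$.

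It remains to schedule whole impressions. Reserve $k(kq+1)$ rounds, and let $N$ be the largest multiple of $q$ that fits in the rest of the horizon. Apply Claim 3.2 to the function $y_i\mapsto N\omega_i'/w_{i1}$ to obtain $Q_i$. We give agent $i$ weight exactly $w_{i1}Q_i$, as follows.

If $x_{ij}$ is her fractional share of slot $j$, give her $q\lfloor Nx_{ij}\omega_i'/(q\omega_i)\rfloor$ impressions there. These impressions form a bipartite multigraph of maximum degree at most $N$. By König's edge-colouring theorem, they fit into $N$ rounds. Her weight so far is a multiple of $w_{i1}$ and is at most $N\omega_i'$, hence at most $w_{i1}Q_i$. At most $kq+1$ impressions in slot 1, placed in the reserved rounds, make up the difference. All unused rounds stay empty.

Both $Nw_{iz}$ and $Nw_{iu}$ are multiples of $w_{i1}$, so $w_{i1}Q_i$ lies between them. It is non-decreasing within a cell, and by $(*)$ it is non-decreasing across cells. This proves (M).

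**Step 4: The payments are computable.** Only the third phase remains to be checked. The whole function $Q_i$ on her current cell is determined by samples of her own group in its own range, and these are observed. On cell 0 it depends on no sample. A complete cell $c\ge1$ contributes $(Nd/a_i)H_i(c)$ to the integral in (C). It therefore suffices to compute $\sum_{c=1}^{c_i-1}H_i(c)$, and we may assume $c_i\ge2$.

For $1\le c<c_i$, we claim that the transcript determines
$$H_i(c)+\Lambda_i(c)\,\hat\varepsilon_{i,u(c)}-\Lambda_i(c-1)\,\hat\varepsilon_{i,z(c)}.\tag{4}$$

If no other agent is in cell $c$, then (4) equals $w_{i,u(c)}$. Otherwise the agents of cell $c$ currently form a group with range $u(c)+1,\dots,z(c)$. Their samples in slot $z(c)$ are therefore observed. They are not the top group, so $s^*\ge s$, where $s$ is their largest audit length. The transcript thus tells us which case of Step 3 applies to $H_i(c)$.

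* In Case 1 we have $s^*=n$, and all samples are observed.
* In Case 2, equation (3) shows that (4) equals $K_i^0+\Lambda_i(c)\sigma(n)$, which is known.
* In Case 3, (4) equals $w_{i,z(c)}+\tau$.

This proves the claim. Now sum (4) over $c$. Since $z(c+1)=u(c)$ and $\Lambda_i(0)=0$, the added terms telescope to $\Lambda_i(c_i-1)\,\hat\varepsilon_{i,z(c_i)}$. This is observed, because $z(c_i)$ is in her current range. So (C) holds for every realization, and the mechanism is truthful by Claim 3.1.

**Step 5: Regret.** With probability at least $1-1/T$, we have $\varepsilon_i\in I_{ij}(s)$ for all $i,j,s$. The complementary event contributes $O(1)$.

On this good event, Case 3 never occurs and $0\le G_i\le6\sigma(n)/d$. Thus $\gamma=1$, and all gains are at most some fixed $\bar g=O(\sigma(n)/d)$. We bound the loss on this event by functions of the positions, and then average over $\xi$.

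The binomial variable defining $\xi$ is unimodal, with largest point mass $O(T^{-1/4})=o(d)$. Each value of $\xi$ therefore has probability at most $2d$. Also, $\xi$ is independent of the $a_l$. Consequently $y_l$ falls in a given interval of length $t$ with probability at most $2(t+d)$. For non-increasing $\phi\ge0$ we also have
$$\mathbb E\,\phi(y_l)\le2d\,\phi(0)+2\int_0^1\phi.\tag{5}$$

The first phase loses $O(\sqrt T)$.

In the second phase, $v_l\alpha_l=d\,c_l+O(d)$, so the nominal rankings lose $O(nd)$ in total. The modifications lose $O(\sum_ls(y_l))$. Away from the two end intervals, (1) gives $s(y)\le\min\{n,\ q+O(L/(d^2y^4))\}$. Hence
$$\mathbb E\,s(y_l)=O\Big(n\Big(d+\tau+\Big(\frac{L}{d^2n}\Big)^{1/4}\Big)\Big)=O(T^{5/8}\sqrt L).$$

In the third phase, rounding loses $O(1)$. Define $\tilde y_l$ for a lone agent by the same formula as in larger groups. Then
$$v_l\alpha_l=d(c_l+y_l-\xi d)(1-\varepsilon_l)=d(c_l+\tilde y_l-\xi d)+O\big(\sigma(n)+d\eta+d\tau\,\mathbf 1\{y_l\le\tau\}\big).$$
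The plain orders together sort the agents by $c_l+\tilde y_l$. Their expected loss per round is therefore
$$O\big(\sigma(n)+d\eta+d\tau(\tau+d)\big)=O(T^{-3/8}L).$$

For the spreads, use Proposition 3.1(c) and apply (5) to $\phi(y)=\min\{\sqrt{2\bar g},\ 2\bar g/(y-\tau)^+\}$. The additional expected loss per round is
$$O\big(d(d+\tau)\sqrt{\bar g}+d\,\bar gL\big)=O(T^{-3/8}L^{3/2}).$$
Adding the three phases proves the theorem. $\square$

#### Implications of the Construction

The exponent comes from balancing three costs. Ignoring logarithms, estimation costs $T/\sqrt n$, sampling within groups costs $nd$, and audits cost $n\,(d\sqrt n)^{-1/2}$. All three equal $T^{5/8}$ for our parameters.

An agent outside the top group may shorten the audit by raising her bid, and so lose slot 1 in a particular round. Our rule is therefore not weakly pointwise monotone. The necessity argument in [5, Proposition 3.2] treats the offending round as the last one. When the horizon is fixed in advance, later rounds can compensate, and that condition is not necessary.

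### 3.2 Truthfulness Is Costly Even When Learning Is Free

Fix a truthful mechanism with $k=m\ge2$ and regret $R$. Agents 1 and 2 bid $x$ and $y$, and all other agents bid 0. For $i=1,2$ put
$$X_i=\frac{W_i/T-w_{i2}}{w_{i1}-w_{i2}}.$$
A round adds $1/T$ to $X_i$ if agent $i$ is in slot 1. It adds zero if she is in slot 2, and a negative amount otherwise. Hence $X_i\le1$ and $X_1+X_2\le1$. Define the *prices*
$$p_1(y)=\int_0^1(1-X_1(x,y))\,dx,\qquad p_2(x)=\int_0^1(1-X_2(x,y))\,dy.$$
They are bounded by a constant. By (C), the transcript at $(1,y)$ determines $p_1(y)$, and the transcript at $(x,1)$ determines $p_2(x)$.

**Proposition 3.2.** *Let $\bar p_i(y)=\inf_{y'\ge y}p_i(y')$. For every realization,*
$$\int_0^{1/4}(\bar p_1+\bar p_2)\ge\frac1{16}.$$

**Proof:** Put $\bar X_1(x,y)=\sup_{y'\ge y}X_1(x,y')$ and $\bar X_2(x,y)=\sup_{x'\ge x}X_2(x',y)$. For $x'\ge x$ and $y'\ge y$, (M) gives
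$$X_1(x,y')+X_2(x',y)\le X_1(x',y')+X_2(x',y')\le1.$$
Thus $\bar X_1+\bar X_2\le1$. Since $X_1\le1$, we also have $\bar p_1(y)\ge\int_0^{1/4}(1-\bar X_1(x,y))\,dx$, and similarly for $\bar p_2$. Now integrate $2-\bar X_1-\bar X_2\ge1$ over $[0,1/4]^2$. $\square$

For $\delta\in[T^{-2/5},T^{-1/3}]$, consider three click distributions. In each, all qualities equal $3/4$ except as stated.

* Under $\mathbb P_1$, agent 2 has quality $\frac34(1-\delta)$.
* Under $\mathbb P_2$, agent 1 has quality $\frac34(1-\delta)$.
* Under the *hybrid* $\mathbb P_*$, agents 1 and 2 both have quality $\frac34$ in slot 1 and $\frac34(1-\delta)$ in all other slots.

The regret guarantee applies to $\mathbb P_1$ and $\mathbb P_2$. We use $\mathbb P_*$ only to find a realization that violates Proposition 3.2.

Let $n_*=\lceil1/(\delta^2L)\rceil$. Call $y\in[0,1/2]$ *heavy for agent 1* if, at bids $(1,y)$, she misses slot 1 in more than $n_*$ rounds. Call it *light* otherwise. Put
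$$E_1(y)=\big(p_1(y)-(1-\delta)y\big)^+.$$
We make the symmetric definitions for agent 2, and the next proposition holds for her as well.

**Proposition 3.3.** *Let $y\le1/2$. For every $[0,1]$-valued function $F$ of the transcript at $(1,y)$,*
$$\mathbb E_*[F\,\mathbf 1\{y\text{ light}\}]=O(\mathbb E_1F+1/T).\tag{6}$$
*Moreover,*
$$\mathbb P_*(y\text{ heavy})=O(R\delta^2L+1/T),\qquad \mathbb E_*[E_1(y)\mathbf 1\{y\text{ light}\}]=O\Big(\frac{RL+1}{T}\Big).\tag{7}$$

**Proof:** Stop the run at the end of the $(n_*+1)$-th round in which agent 1 misses slot 1, or at round $T$. When she has slot 1, the observed bits have the same law under $\mathbb P_1$ and $\mathbb P_*$.

The log-likelihood ratio $\ln(d\mathbb P_*/d\mathbb P_1)$ of the stopped transcript is thus a sum of at most $n_*+1$ terms. Each term has absolute value $O(\delta)$ and conditional mean $O(\delta^2)$ under $\mathbb P_*$. Since $(n_*+1)\delta^2=O(1/L)$, Azuma's inequality bounds the sum by a constant, except with $\mathbb P_*$-probability $1/T$. Therefore
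$$\mathbb E_*F'\le O(\mathbb E_1F')+1/T$$
for every $[0,1]$-valued function $F'$ of the stopped transcript. Both $F\,\mathbf 1\{y\text{ light}\}$ and $\mathbf 1\{y\text{ heavy}\}$ are such functions. This proves (6).

Under $\mathbb P_1$ with values $(1,y)$, each miss loses a constant amount of welfare. Hence $\mathbb P_1(y\text{ heavy})=O(R/n_*)$, which gives the first bound in (7).

Now take values $(x,y)$ under $\mathbb P_1$, and let $\theta=(1-\delta)y$. If $x>\theta$, each round in which agent 1 misses slot 1 loses $\Omega(x-\theta)$. If $x<\theta$, each round in which she misses both of the top two slots loses $\Omega(x)$. Thus
$$\mathbb E_1[1-X_1]=O\Big(\min\Big\{1,\frac{R}{T(x-\theta)}\Big\}\Big)\quad(x>\theta),\qquad \mathbb E_1[(-X_1)^+]=O\Big(\min\Big\{1,\frac{R}{Tx}\Big\}\Big)\quad(x<\theta).$$
Integrating over $x$ gives $\mathbb E_1E_1(y)=O((RL+1)/T)$. The second bound in (7) now follows from (6). $\square$

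**Theorem 3.2.** *For $k=m\ge2$, every deterministic truthful mechanism has regret $\Omega(T^{3/5}/L)$.*

**Proof:** Suppose $R\le\kappa T^{3/5}/L$ for a small constant $\kappa>0$, and take $\delta=T^{-2/5}$. Integrate (7) over $y$ and apply Markov's inequality under $\mathbb P_*$. We obtain one realization such that, for both $i=1,2$:

* the heavy points have measure at most $f=C\kappa\sqrt\delta$;
* the integral of $E_i$ over the light points is at most $B=C\kappa\delta$.

Here $C$ does not depend on $\kappa$.

Let $y\le1/4$. If $y$ is light, then $\bar p_i(y)\le(1-\delta)y+E_i(y)$. If $y$ is heavy, the interval $[y,y+2f]$ contains light points of total measure at least $f$. One of them has $E_i\le B/f$, so
$$\bar p_i(y)\le(1-\delta)y+2f+B/f.$$
Integrating and applying Proposition 3.2, we get
$$\frac1{16}\le\frac{1-\delta}{16}+4B+4f^2=\frac1{16}-\delta\Big(\frac1{16}-4C\kappa-4C^2\kappa^2\Big).$$
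This is false for small $\kappa$. $\square$

### 3.3 When the Exponent Is 2/3

**Theorem 3.3.** *A deterministic truthful mechanism has regret $\Omega(T^{2/3}/L)$ in each of the following cases:*

1. *$k=m=2$ and both slots are filled in every round;*
2. *$k=m\ge2$ and the allocation rule is weakly separated;*
3. *$k>m$.*

**Proof:** Suppose $R\le\kappa T^{2/3}/L$ for a small constant $\kappa>0$, and take $\delta=T^{-1/3}$. When $k=m$, the two bounds in (7) become $O(\kappa)$ and $O(\kappa\delta)$.

*Case 1.* At $(1,y)$, agent 1 misses slot 1 exactly $TX_2(1,y)$ times. By (M), this is non-decreasing in $y$. So if $1/2$ is light for her, every $y\le1/2$ is light. The same holds for agent 2.

By (7), some realization therefore has no heavy points and has $\int_0^{1/2}(E_1+E_2)=O(\kappa\delta)$. Proposition 3.2 gives $1/16\le(1-\delta)/16+O(\kappa\delta)$, a contradiction.

*Case 2.* Flipping a bit that is not displayed at $(1,\frac12)$ leaves that transcript unchanged. By weak separation, it also leaves the allocation of agent 1 at $(\frac12,\frac12)$ unchanged. Flipping such bits one at a time, we see that the transcript at $(1,\frac12)$ determines this allocation.

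Let $F$ indicate that she has slot 1 in at most $T/2$ rounds at $(\frac12,\frac12)$. Under $\mathbb P_1$ this event loses $\Omega(\delta T)$, so $\mathbb E_1F=O(R/(\delta T))=o(1)$. By (6) and (7), $\mathbb E_*F=O(\kappa)$. The same holds for agent 2. So in some realization each of the two agents has slot 1 in more than half of the rounds, which is impossible.

*Case 3.* Give value 1 to agents $3,\dots,m+1$, value $1/4$ to agent 2, value $x\in[0,1/2]$ to agent 1, and value 0 to the rest. Compare the instance in which all qualities are $3/4$ with the one in which $\alpha_2$ is lowered to $\frac34(1-\delta)$. Put $\theta=1/4$ in the first instance and $\theta=(1-\delta)/4$ in the second.

The optimal ranking gives agent 1 slot $m$ if $x>\theta$, and no slot if $x<\theta$. Any other treatment of her loses $\Omega(|x-\theta|)$ in that round. To see this, write welfare as the sum over $j$ of $\beta_j-\beta_{j+1}$ times the total of $v_i\alpha_i$ in the top $j$ slots, with $\beta_{m+1}=0$. Integrating as in Proposition 3.3, we find in both instances that
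$$\mathbb E\Big|\int_0^{1/2}W_1\,dx-Tw_{1m}\big(\tfrac12-\theta\big)\Big|=O(RL+1)=O(\kappa\delta T).$$
The two values of $\theta$ differ by $\delta/4$. By (C), the transcript at $x=1/2$ therefore identifies the instance with probability at least $3/4$.

At $x=1/2$, however, each display of agent 2 loses a constant. She is thus shown $O(R)$ times in expectation, and the two transcript laws have relative entropy $O(\delta^2R)=o(1)$. This contradicts Pinsker's inequality. $\square$

## 4 Conclusion

When every advertiser has a slot, deterministic truthful mechanisms can do polynomially better than $T^{2/3}$. They must still do polynomially worse than $\sqrt T$, because the prices computed from different observed clicks have to be consistent. The improvement requires giving up weak separation. With two agents it also requires leaving slots empty, even though an empty slot never raises the welfare of the round in which it occurs.

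We have not determined the exact exponent for $k=m$; it lies in $[3/5,5/8]$. We also do not know whether $T^{2/3}$ can be beaten when $k=m\ge3$ and all slots must be filled.
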